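\documentclass[aps,pre,preprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\amp}{\mathcal{A}}
\newcommand{\games}{\mathcal{U}}
\newcommand{\spec}{\mathcal{S}}
\newcommand{\prp}{\mathcal{K}}
\newcommand{\rot}{\mathsf{R}}
\newcommand{\hftrl}{H_{\mathrm{FTRL}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Completeness of the conservation laws of polymatrix zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning by Follow the Regularized Leader (FTRL) in a polymatrix zero-sum game is a Hamiltonian system, and one may hope that it hides enough conserved quantities to be solved.
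We determine its analytic conserved quantities.
Fix a connected network with at least three degrees of freedom, and arbitrary real-analytic regularizers.
If all regularizers are quadratic, the dynamics near a fully mixed Nash equilibrium is integrable.
Otherwise, for almost every game, every analytic conserved quantity is a function of the Fenchel couplings, however small the neighborhood of the equilibrium on which it is defined.
For the replicator dynamics this holds with any number of degrees of freedom.
When the equilibrium is unique, we also show that the FTRL Hamiltonian of Ota and Fujimoto has no further continuous symmetry.
The proof identifies the resonant terms of the dynamics with tree amplitudes, and shows that these do not vanish by deforming the game at fixed spectrum.
\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of learning in zero-sum games rests on one conservation law.
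When agents use Follow the Regularized Leader (FTRL), the Fenchel coupling to a fully mixed Nash equilibrium stays constant.
This explains why play recurs instead of converging \cite{mpp}, and convergence proofs for modified rules work by making the same quantity decay \cite{optimistic,lazarsfeld}.

Ota and Fujimoto \cite{of} placed this law in a general scheme.
They found a Hamiltonian $\hftrl$ for which strategies and cumulative payoffs are conjugate, and obtained the Fenchel coupling from Noether's theorem.
They also found laws of angular momentum type, with examples for the Euclidean regularizer.
Noting that enough conserved quantities would make the dynamics solvable, they proposed to look for more.

Noether's theorem cannot tell us when such a list is complete.
The question is most delicate near the equilibrium.
There a typical game with $d$ degrees of freedom has $d$ conserved quantities as formal power series, so a hidden law cannot be excluded by expanding that game to finite order.
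The classical theorems on generic Hamiltonians do not apply either: once the learning rule is fixed, only finitely many payoffs can vary.

In this paper, we prove that the list is complete for almost every game.
We make three contributions.
\begin{itemize}
\item We prove a dichotomy over all analytic regularizers and all connected networks with $d\geq3$.
Either every regularizer is quadratic and learning is integrable, or in almost every game the Fenchel couplings generate all analytic conservation laws, even local ones (Theorem~\ref{thm:main}).
For the replicator dynamics the second conclusion holds for every $d$.
\item For games with a unique equilibrium, we classify the conserved quantities of $\hftrl$ on its doubled phase space, and with them the continuous symmetries of FTRL (Theorem~\ref{thm:sym}).
\item We deduce that the Fenchel couplings are, to leading order, the only analytic quantities that a weak perturbation of FTRL can dissipate (Corollary~\ref{cor:diss}).
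\end{itemize}

\subsection{Related work}

Hamiltonian structures for zero-sum learning appear in \cite{hofbauer,alishah,bailey,of}.
Chaos has been observed numerically in Rock-Paper-Scissors with two agents \cite{sato} and on networks \cite{griffin}, where the motion near the equilibrium looks regular.
In the opposite direction, special integrable replicator and Lotka--Volterra systems are constructed in \cite{paik,visomirski,kamp}.
Xue and Bailey \cite{xue} reduce gradient learning in unconstrained network games to scalar games, and leave other FTRL rules open.
Theorem~\ref{thm:main} rules out such a splitting by an analytic change of variables in continuous time.
We know of no earlier classification of the conservation laws of FTRL.

The idea that dense resonances obstruct first integrals is due to Poincar\'e \cite{poincare}.
Siegel \cite{siegel} applied it at an elliptic equilibrium; see \cite{perez,krikorian} for later results on divergence.
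These results perturb the Hamiltonian in an infinite-dimensional space.
Monodromy and differential Galois methods \cite{ziglin,morales} treat individual systems, but usually concern integrals that extend along a whole complex solution.
We borrow the use of the holonomy of a separatrix from Mattei and Moussu \cite{mattei}.
The recursion for tree amplitudes is that of threshold scattering in field theory \cite{brown}, where Libanov, Rubakov and Troitsky \cite{libanov} related vanishing amplitudes to hidden symmetries.
Factorization at poles is also a familiar property of tree amplitudes.
The new step is to prove that a dense set of these amplitudes is nonzero for every non-quadratic regularizer and every network with $d\ge3$.

\section{Preliminaries}

We fix a finite connected graph $\mathcal G$ with at least two vertices, the agents.
Agent $i$ has $N_i+1\geq2$ actions.
A \emph{polymatrix zero-sum game} assigns to each edge $ij$ payoff matrices with $U^{(ji)}=-(U^{(ij)})^\top$; all other blocks are zero.
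Agent $i$ receives $\sum_j\inner{x^i}{U^{(ij)}x^j}$.
We write $\mathcal X^\circ$ for the set of fully mixed strategy profiles.
Its tangent space is $V=\bigoplus_iV_i$, where $V_i$ consists of the vectors with coordinate sum zero, and $N=\dim V=\sum_iN_i$.

We consider games with a fully mixed Nash equilibrium $x^*$.
Restricting the payoff form to $V$ gives a skew-symmetric operator $U$.
Let $\games$ be the vector space of all skew-symmetric operators on $V$ whose blocks are supported on the edges of $\mathcal G$.
Every pair $(x^*,U)\in\mathcal X^\circ\times\games$ arises, from the edge payoffs $\inner{x^i-x^{i*}}{U^{(ij)}(x^j-x^{j*})}$.
The fully mixed equilibria are the points of $(x^*+\ker U)\cap\mathcal X^\circ$.
\emph{Almost every game} means Lebesgue almost every pair $(x^*,U)$.

Let $\widehat{\mathcal G}$ be the connected graph with $N_i$ vertices for each agent $i$, in which two vertices are adjacent when their agents are.
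After choosing bases of the $V_i$, the space $\games$ consists of the skew-symmetric matrices supported on the edges of $\widehat{\mathcal G}$.
The \emph{number of degrees of freedom} is
\begin{equation}
 d=\tfrac12\max_{U\in\games}\operatorname{rank}U .
\end{equation}
Expanding principal Pfaffians shows that $d$ is the size of a maximum matching of $\widehat{\mathcal G}$.
Almost every $U$ has rank $2d$, so almost every game has a unique equilibrium if $N=2d$.

\subsection{Follow the Regularized Leader}

Each agent has a convex regularizer $h_i$ on its simplex.
We assume throughout that $h_i$ is real analytic with positive-definite Hessian on the relative interior.
This includes the Euclidean, Tsallis and log-barrier regularizers.
We call $h_i$ \emph{quadratic} if it is a polynomial of degree two, and \emph{entropic} if $h_i(x)=\theta_i\sum_ax_a\log x_a$ with $\theta_i>0$.
Entropic regularizers give the replicator dynamics.

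Put $h=\sum_ih_i$ and let $h^*$ be its convex conjugate.
Only differences between an agent's cumulative payoffs matter, so we take the vector $y$ of cumulative payoffs in $V$.
The FTRL dynamics is
\begin{equation}
 x=\nabla h^*(y),\qquad \dot y=X(y):=U\bigl(\nabla h^*(y)-x^*\bigr).
 \label{eq:ftrl}
\end{equation}
Near $y^*=\nabla h(x^*)$ the map $y\mapsto x$ is an analytic diffeomorphism.
The known conserved quantities \cite{mpp,of} are
\begin{equation}
 G_F(y)=h(x^*)+h^*(y)-\inner{y}{x^*},\qquad G_C(y)=\bigl(\inner{c_k}{y}\bigr)_k ,
\end{equation}
where $(c_k)$ is a basis of $\ker U$.
Up to constants and scaling, the components of $G_C$ are differences between the Fenchel couplings to different equilibria.
We therefore call $(G_F,G_C)$ \emph{the Fenchel couplings}.
The level sets of $G_C$ are the \emph{leaves} $y+\ran U$.
Since $X=U\nabla G_F$, the flow on each leaf is Hamiltonian with energy $G_F$.

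\section{The conservation laws of polymatrix zero-sum games}

\subsection{Uniqueness of the Fenchel couplings}

A \emph{frame} at $x^*$ is a choice of affine coordinates on each $V_i$, centered at $y^{i*}$, in which the Hessian of $h_i^*$ at the center is the identity.
Passing to a frame acts on $\games$ by a linear automorphism, and gives
\begin{equation}
 \dot y=U\nabla H(y)=U\bigl(y+W(y)\bigr),\qquad H=G_F=\tfrac12\inner yy+O(|y|^3).
 \label{eq:local}
\end{equation}
The functions $H$ and $W$ depend on $x^*$ and the frame, but not on $U$.
We first recall the solvable case.

\begin{prop}\label{prop:quad}
If every regularizer is quadratic, then every game of rank $2d$ has, near $y^*$, $d$ commuting analytic conserved quantities that are independent on the leaves.
\end{prop}

\begin{proof}
Here $W=0$.
The real skew-symmetric matrix $U$ rotates $d$ orthogonal planes, and the squared norm of the projection to each plane is conserved.
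\end{proof}

Our main result is that this is the only solvable case, and that in the other cases not even one additional law survives.

\begin{asm}\label{asm}
Either \textup{(a)} $d\geq3$ and at least one regularizer is not quadratic, or \textup{(b)} $d=2$ and every regularizer is entropic.
\end{asm}

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, almost every game has the following property.
Let $x^*$ be any of its fully mixed equilibria, and let $F$ be real analytic near $y^*$ and conserved by \eqref{eq:ftrl}.
Then
\begin{equation}
 F=\phi(G_F,G_C)
\end{equation}
near $y^*$, for a real-analytic function $\phi$.
\end{thm}

We describe the proof in the next subsection and complete it in Appendix~\ref{app:proofs}.

\begin{cor}\label{cor:dichotomy}
For $d\geq3$, the conclusion of Theorem~\ref{thm:main} holds if and only if some regularizer is not quadratic.
For the replicator dynamics, it holds on every connected network and for all numbers of actions.
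\end{cor}

\begin{proof}
By Proposition~\ref{prop:quad} and Theorem~\ref{thm:main}, only $d=1$ remains.
Then the leaves are planes, on which $dF(X)=0$ means $dF\wedge dG_F=0$.
The last step of Appendix~\ref{app:theorems} applies.
\end{proof}

In particular, under Assumption~\ref{asm}, FTRL in almost every game is not analytically Liouville integrable near any fully mixed equilibrium.

\subsection{Resonances and tree amplitudes}
\label{sec:amplitudes}

We fix $x^*$ and a frame, and let $y$ and $U$ be complex.
The pairing $\inner\cdot\cdot$ is extended bilinearly, and $e_\lambda$ denotes an eigenvector of $U$ with eigenvalue $\lambda$.
The characteristic polynomial of $U\in\games_\CC$ is $\nu^{N-2d}\prod_{j=1}^d(\nu^2-\omega_j^2)$.
We call $\omega=(\omega_1,\dots,\omega_d)$ a vector of \emph{frequencies}; it is defined up to signed permutations.

The pairs $(U,\omega)$ for which the $2d$ numbers $\pm\omega_j$ are distinct form a smooth variety.
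By fact (F1) of Appendix~\ref{app:facts}, there is a nonzero polynomial $Q(\omega)$ such that the projection
\begin{equation}
 \spec:=\{(U,\omega):Q(\omega)\neq0\}\longrightarrow\{\omega\in\CC^d:Q(\omega)\ne0\}
 \label{eq:fibration}
\end{equation}
is a submersion and a locally trivial fibration.
Multiplying $Q$ by further factors, we make it invariant under signed permutations and divisible by $k\cdot\omega$ for all $k\in\Z^d$ with $0<|k|_1\leq4$.
Then $Q(\omega)$ is a polynomial in $U$, and we call $U$ \emph{regular} if it is nonzero.
Matrices supported on a maximum matching realize every $\omega$.
Hence the regular matrices form a connected set that contains almost every real $U$, and $\spec$ is a finite covering of this set.
Neither $Q$ nor $\spec$ depends on $x^*$.

Let $m\geq2$ and $n\geq1$ be coprime, and let $\lambda,\lambda'$ be nonzero eigenvalues with $m\lambda=n\lambda'$.
We look for a solution $y=\sum y_{ab}\alpha^a\beta^b$ of \eqref{eq:local} modulo $\beta^n$, where $\dot\alpha=\lambda\alpha$ and $\dot\beta=-\lambda'\beta$.
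We start from $y_{00}=0$, $y_{10}=e_\lambda$ and, if $n\geq2$, $y_{01}=e_{-\lambda'}$.
With brackets denoting coefficients, the recursion is
\begin{equation}
 y_{ab}=\prp(a\lambda-b\lambda')\,[W(y)]_{ab},\qquad \prp(\nu)=(\nu-U)^{-1}U .
 \label{eq:recursion}
\end{equation}
Among the remaining indices with $a\geq0$ and $0\leq b<n$, the only one with $a\lambda-b\lambda'\in\{0,\pm\lambda,\pm\lambda'\}$ is $(m,n-1)$, where the value is $\lambda'$.
Suppose that no other eigenvalue is met for $a\leq m$.
Then the equation at $(m,n-1)$ is solvable exactly when the \emph{tree amplitude}
\begin{equation}
 \amp_{m,n}(\lambda,\lambda')=\inner{e_{-\lambda'}}{[W(y)]_{m,n-1}}
\end{equation}
vanishes.
Rescaling the eigenvectors multiplies it by a nonzero factor.

We call a coprime pair $2\leq m<n$ \emph{admissible} if $Q$ does not vanish identically on the subspace $m\omega_1=n\omega_2=\omega_3$; for $d=2$ the last equation is omitted.
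The admissible ratios $m/n$ are dense in $(0,1)$.
Indeed, a coprime pair is admissible unless $(1/m,1/n)$ is a zero of a fixed nonzero polynomial, and for a large prime $n$ this excludes a bounded number of values of $m$.
Let $\spec_{m,n}\subset\spec$ be the smooth hypersurface $m\omega_1=n\omega_2$.

\begin{prop}\label{prop:amp}
Under Assumption~\ref{asm}, the following holds for almost every $x^*$.
For every admissible $(m,n)$, the amplitude $\amp_{m,n}(\omega_1,\omega_2)$ does not vanish identically on any component of $\spec_{m,n}$.
\end{prop}

The amplitude is a sum of exponentially many terms of both signs.
We avoid the possible cancellations by tuning a third frequency.

\begin{lem}\label{lem:factor}
Let $d\geq3$ and let $(m,n)$ be admissible.
Take a point of $\spec$ at which $m\omega_1=n\omega_2=\omega_3$, and at which every integer relation among the frequencies follows from these.
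As we approach this point within $\spec_{m,n}$,
\begin{equation}
 (m\omega_1-\omega_3)\,\amp_{m,n}(\omega_1,\omega_2)\longrightarrow
 \frac{n\omega_3}{\inner{e_{-\omega_3}}{e_{\omega_3}}}\,
 \amp_{m,1}(\omega_1,\omega_3)\,\amp_{n,1}(-\omega_2,-\omega_3).
 \label{eq:factor}
\end{equation}
\end{lem}

\begin{proof}[Proof sketch of Proposition~\ref{prop:amp}]
Keeping the spectrum fixed, we deform the game until its payoffs are supported on a matching.
We then send two adjacent matched edges to complex infinity.
Whatever the non-quadratic regularizer is, the rescaled dynamics tends to one of two explicit models.
In both models a positivity argument shows that the factors in \eqref{eq:factor} are nonzero.
For $d=2$ we use a weak-coupling limit instead.
\end{proof}

The complete proofs are in Appendices~\ref{app:factor}--\ref{app:amp}.

A typical real game is not resonant, but its oscillations pass through resonances as the energy varies.
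Let $U$ be real and regular, and label its imaginary frequencies so that $\omega_j/\omega_1\in(0,1)$ for $j\geq2$.
The fastest mode continues to periodic orbits in the leaf $\ran U$, one for each small complex energy $E$.
Appendix~\ref{app:broken} constructs their return maps $P_E$, holomorphic near $E=0$.
In coordinates $\zeta=(\xi_j,\eta_j)_{j=2}^d$, we have $P_E(0)=0$, and $DP_E(0)$ multiplies $\xi_j$ by $\mu_j$ and $\eta_j$ by $\mu_j^{-1}$, where
\begin{equation}
 \mu_j=e^{2\pi\ii\rho_j(E)},\qquad \rho_j(0)=\omega_j/\omega_1 .
\end{equation}
Let $\bm e_j$ be the standard basis of $\Z^{d-1}$.
We give $\xi_j$ the \emph{weight} $\bm e_j$ and $\eta_j$ the weight $-\bm e_j$.

Suppose that $\rho_j(E_*)=m/n$ with $(m,n)$ admissible.
We call this resonance \emph{clean} if $\mu(E_*)^k=1$ holds only for $k\in n\Z\bm e_j$.
We can then remove the nonresonant terms of degree less than $n$ by a change of coordinates that is tangent to the identity and holomorphic in $E$ near $E_*$.
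This gives
\begin{equation}
 P_E=P_E^0\circ\bigl(\mathrm{id}+c\,\eta_j^{n-1}\partial_{\xi_j}+c'\,\xi_j^{n-1}\partial_{\eta_j}\bigr)+O(|\zeta|^n),
 \label{eq:nf}
\end{equation}
where $P_E^0$ preserves weights.
We call a clean resonance \emph{broken} if $c(E_*)\neq0$.

\begin{prop}\label{prop:broken}
Under Assumption~\ref{asm}, for almost every $x^*$, almost every real $U$ has the following properties.
The frequencies are rationally independent, and $\rho_j'(0)\neq0$ for all $j\geq2$.
In some disc around $E=0$, every resonance $\rho_j(E)=m/n$ with $(m,n)$ admissible is broken.
\end{prop}

Let $\widehat P_E(\zeta,\pi)=(P_E(\zeta),DP_E(\zeta)^{-\top}\pi)$ be the cotangent lift of $P_E$.

\begin{lem}\label{lem:rigid}
If $U$ has the properties in Proposition~\ref{prop:broken}, then every holomorphic germ $F(E,\zeta,\pi)$ at the origin that is invariant under $\widehat P_E$ depends only on $E$.
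\end{lem}

These are proved in Appendices~\ref{app:broken} and~\ref{app:rigid}.
A conserved quantity of FTRL is an invariant of the return maps, so Lemma~\ref{lem:rigid} makes it a function of the energy on almost every leaf.
This yields Theorem~\ref{thm:main}.

\subsection{Symmetries of the FTRL Hamiltonian}

The Hamiltonian of \cite{of} treats $x$ and $y$ as independent variables.
We fix the conserved sums $\sum_ax^i_a=1$ and divide out the corresponding translations of $y^i$.
With $\pi=x-x^*\in V$, the Hamiltonian and its flow become
\begin{equation}
 \hftrl=-\inner{\pi}{X(y)},\qquad \dot y=X(y),\qquad \dot\pi=\hess h^*(y)\,U\pi=-DX(y)^\top\pi .
 \label{eq:lift}
\end{equation}
A conserved quantity of \eqref{eq:lift} can vanish on the set $x=\nabla h^*(y)$, as $\hftrl$ itself does.
Theorem~\ref{thm:main} does not see such quantities, but the next theorem does.

\begin{thm}\label{thm:sym}
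Suppose that Assumption~\ref{asm} holds and $N=2d$.
For almost every game, every analytic conserved quantity of \eqref{eq:lift} near $(x^*,y^*)$ is an analytic function of $G_F$ and $\hftrl$.
In particular, every analytic vector field near $y^*$ that commutes with $X$ has the form $\phi(G_F)X$.
\end{thm}

\begin{proof}[Proof sketch]
Each homogeneous part in $\pi$ is conserved separately.
By Lemma~\ref{lem:rigid} and the variation of the multipliers with $E$, a part of positive degree vanishes where $\hftrl=0$.
We divide by $\hftrl$ and use induction.
\end{proof}

The complete proof is in Appendix~\ref{app:theorems}.

\subsection{What a perturbation can dissipate}

The dissipation FTRL of \cite{of} has the form $\dot y=X+\epsilon g$, with $g$ chosen so that $G_F$ decreases.
One might try to build other convergent rules on a different Lyapunov function.
To leading order, this is impossible.

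\begin{cor}\label{cor:diss}
Take a game with the property in Theorem~\ref{thm:main}, and a continuous vector field $g$.
On a fixed neighborhood of $y^*$, let $L_\epsilon$ be nonincreasing along $X+\epsilon g$, and suppose that $L_\epsilon\to L$ in $C^1$ as $\epsilon\downarrow0$.
If $L$ is analytic, it is a function of the Fenchel couplings near $y^*$.
\end{cor}

\begin{proof}
In the limit, $dL(X)\leq0$.
The field $X$ is divergence free and preserves the small sublevel sets of $G_F$, which are compact neighborhoods of $y^*$.
The integral of $dL(X)$ over such a set is therefore zero.
Hence $dL(X)=0$ there, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}

For two agents with $k$ and $l$ actions, $d=\min(k,l)-1$.
Our classification covers all pairs of analytic regularizers when $k,l\geq4$, and the replicator dynamics in every size.
Theorem~\ref{thm:sym} concerns the square games.

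For three agents with three actions on a triangle, $N=6$ and $d=3$.
In this format, Ref.~\cite{griffin} observed regular motion near the equilibrium of Rock-Paper-Scissors and chaos far from it.
For almost all payoffs in the same format, even the region near the equilibrium carries no analytic law besides $G_F$.

For a ring of $r$ agents with two actions each, $d=\lfloor r/2\rfloor$.
The three-player Matching Pennies of \cite{of} has $d=1$, which is why its orbits are closed.
For $r\geq6$, Euclidean agents have $d-1$ additional laws, and a single entropic agent destroys all of them in almost every game.
If $r$ is even and every second edge has zero payoffs, the game splits into $r/2$ pairs, each with its own Fenchel coupling.
Thus ``almost every'' cannot be replaced by ``every''.

\section{Discussion}

We have proved a converse to the Noether analysis of FTRL.
With three or more degrees of freedom, hidden analytic conservation laws require either quadratic regularizers for all agents or payoffs in a null set.
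The obstruction lies in every neighborhood of the equilibrium, and it does not depend on which non-quadratic regularizer is used.

Several limitations remain.
For $d=2$ we treated only the entropic regularizer, because Lemma~\ref{lem:factor} needs a third frequency.
The general case would follow if $\amp_{m,n}$ were nonzero for a dense set of ratios in each of the two models \eqref{eq:models}; we have not proved this.
We do not identify the exceptional null set, so the theorems do not decide any single prescribed game.
Theorem~\ref{thm:sym} assumes $N=2d$.
Finally, analyticity is essential to our argument, and we make no claim about ergodicity or positive entropy.
Whether the broken resonances always produce chaos near the equilibrium is a natural next question.

\appendix

\section{Review of the classical facts used}
\label{app:facts}

\noindent\textbf{(F1) Generic triviality} \cite{verdier}.
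Consider a morphism from a smooth complex algebraic variety to $\CC^d$.
Over the complement of some algebraic hypersurface it is a topologically locally trivial fibration and, by Sard's theorem, a submersion.

\smallskip
\noindent\textbf{(F2) The Maschke--Pick--Berwald theorem} \cite{nomizu}.
Let $f$ be analytic with positive-definite Hessian on a connected open subset of $\R^k$, $k\geq2$.
If the cubic form $D^3f$ is divisible by the quadratic form $D^2f$ at every point, then the graph of $f$ lies in a quadric.

\smallskip
\noindent\textbf{(F3) Fuchsian systems} \cite{coddington}.
If $A$ and $b$ are holomorphic in a disc centered at $0$, every formal power series solution of $\alpha\,dv/d\alpha=A(\alpha)v+b(\alpha)$ converges in that disc.
The monodromy of the homogeneous equation has the same eigenvalues as $e^{2\pi\ii A(0)}$.

\smallskip
\noindent\textbf{(F4) Birkhoff normal form and Lyapunov orbits} \cite{siegelmoser}.
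If there are no resonances of order at most four, there are canonical coordinates in which
\begin{equation}
 H=\sum_j\omega_jI_j+\tfrac12\sum_{j,k}B_{jk}I_jI_k+O(|y|^5),\qquad I_j=\xi_j\eta_j .
\end{equation}
The $B_{jk}$ are polynomials in the cubic and quartic coefficients of $H$, and are holomorphic in the linear data.
We call $\tau_j=\omega_1B_{1j}-\omega_jB_{11}$ the \emph{twist}.
If $\omega_j/\omega_1\in(0,1)$ for $j\geq2$, there is a holomorphic invariant surface with coordinates in which $\dot\xi=\Omega(\xi\eta)\xi$, $\dot\eta=-\Omega(\xi\eta)\eta$ and $\Omega(0)=\omega_1$.
Its periodic orbit of energy $E$ has transverse multipliers $e^{\pm2\pi\ii\rho_j(E)}$, with $\rho_j(E)=\omega_j/\omega_1+\tau_jE/\omega_1^3+o(E)$.

\smallskip
\noindent\textbf{(F5) Thin images} \cite{chirka}.
A holomorphic image in $\CC^D$ of an analytic set of dimension less than $D$ lies in a countable union of complex submanifolds of dimension less than $D$.
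It therefore meets $\R^D$ in a null set.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

At the limit point, $(\omega_1,\omega_2,\omega_3)$ is proportional to $(n,m,mn)$.
For $0\leq a\leq m$ and $0\leq b<n$, the equation $an-bm=\pm mn$ has the single solution $(m,0)$.
So only one propagator in \eqref{eq:recursion} becomes singular.
Since $U^\top=-U$, the spectral projection onto $e_{\omega_3}$ is $v\mapsto e_{\omega_3}\inner{e_{-\omega_3}}{v}/\inner{e_{-\omega_3}}{e_{\omega_3}}$.
With $\Delta=m\omega_1-\omega_3$, we get
\begin{equation}
 \Delta\,y_{m0}\to r\,e_{\omega_3},\qquad
 r=\frac{\omega_3\,\amp_{m,1}(\omega_1,\omega_3)}{\inner{e_{-\omega_3}}{e_{\omega_3}}}.
\end{equation}

Put $y^0=\sum_{b<n}y_{0b}\beta^b$ and $S=DW(y^0)$.
The matrix $S$ is symmetric and $O(\beta)$.
The coefficient of $\alpha^m$ in $W(y)$ is $S\sum_by_{mb}\beta^b$ plus terms that stay bounded.
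Hence $\Delta\,y_{mb}\to rv_b$, where $v=\sum_{b\leq n-2}v_b\beta^b$ is given by
\begin{equation}
 v_0=e_{\omega_3},\qquad v_{n-b}=\prp(b\omega_2)[Sv]_{n-b}\quad(2\leq b\leq n-1).
\end{equation}
It follows that $\Delta\,\amp_{m,n}\to r\inner{e_{-\omega_2}}{[Sv]_{n-1}}$.

Now let $s=\beta\partial_\beta y^0$, so that $Ss=\beta\partial_\beta W(y^0)$.
Then $s_1=e_{-\omega_2}$, and $s_b=\prp(-b\omega_2)[Ss]_b$ for $2\leq b\leq n-1$.
The coefficient of $\beta^n$ in $\inner{s}{Sv}=\inner{Ss}{v}$ gives
\begin{multline}
 \inner{e_{-\omega_2}}{[Sv]_{n-1}}+\sum_{b=2}^{n-1}\inner{\prp(-b\omega_2)[Ss]_b}{[Sv]_{n-b}}\\
 =\inner{[Ss]_n}{e_{\omega_3}}+\sum_{b=2}^{n-1}\inner{[Ss]_b}{\prp(b\omega_2)[Sv]_{n-b}} .
\end{multline}
The two sums agree because $\prp(\nu)^\top=\prp(-\nu)$.
Finally, $\inner{[Ss]_n}{e_{\omega_3}}=n\,\amp_{n,1}(-\omega_2,-\omega_3)$.
\qed

\subsection{Isospectral deformations of games}
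\label{app:moves}

Let $M$ be a maximum matching of $\widehat{\mathcal G}$, with its edges numbered and oriented.
The \emph{matching game} $U_M(\omega)$ has the block
$\bigl(\begin{smallmatrix}0&\ii\omega_j\\-\ii\omega_j&0\end{smallmatrix}\bigr)$
on the $j$th edge and zeros elsewhere.
Its frequencies are $\omega$.
We use two deformations within $\games_\CC$.
Both are orthogonal conjugations, so they preserve the spectrum.

\smallskip
\noindent\textbf{Slide.}
Let $ab\in M$, and let $c$ be an uncovered neighbor of $b$.
Rotating the coordinate plane of $a$ and $c$ through a right angle moves the block from $ab$ to $cb$.

\smallskip
\noindent\textbf{Swap.}
Let $q_1p_1$ and $q_2p_2$ be matched edges with frequencies $\lambda_1,\lambda_2$, and suppose that $q_2p_1$ is an edge of $\widehat{\mathcal G}$.
Let $\rot_\vartheta$ be the planar rotation by the complex angle $\vartheta$.
Define $U(\vartheta)$ by replacing the block with rows $q_1,q_2$ and columns $p_1,p_2$ by
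\begin{equation}
 \ii\,\rot_\vartheta\diag(\lambda_1,\lambda_2)\rot_\varphi^\top,\qquad
 (\cos\varphi,\sin\varphi)=\frac{(\lambda_1\cos\vartheta,\ \lambda_2\sin\vartheta)}{\sqrt{\lambda_1^2\cos^2\vartheta+\lambda_2^2\sin^2\vartheta}},
 \label{eq:swap}
\end{equation}
and keeping the matrix skew-symmetric.
We start from $\vartheta=\varphi=0$ and continue along paths that avoid the isolated zeros of the radicand.
The $q_1p_2$ entry vanishes, so $U(\vartheta)\in\games_\CC$.
At $\vartheta=\pi/2$ the two frequencies are exchanged, up to sign.
As $|\operatorname{Im}\vartheta|\to\infty$, the matrix $\rot_\varphi$ stays bounded because $\lambda_1^2\neq\lambda_2^2$.

\smallskip
Call two matched edges \emph{close} if they are joined by an edge, or by a path of length two through an uncovered vertex.
Since $M$ is maximum, no two uncovered vertices are adjacent.
Since $\widehat{\mathcal G}$ is connected, closeness therefore connects all edges of $M$.

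\begin{lem}\label{lem:matching}
For any numbered maximum matching $M$, every component of the fiber of \eqref{eq:fibration} over $\omega$ contains $U_M(\pm\omega_1,\dots,\pm\omega_d)$ for some choice of signs.
\end{lem}

\begin{proof}
Let $(U,\omega)$ lie in the component.
Join $U$ to $U_M(\omega)$ by a path of regular matrices, and lift it to a path $(U_t,\omega_t)$ in $\spec$, $0\le t\le1$, that starts at $(U,\omega)$.
Let $\sigma$ be the signed permutation that takes the final frequency vector to $\omega$.
The path $(U_M(\sigma\omega_t),\omega_t)$ has the same projection and the same endpoint.
By local triviality, the two starting points lie in the same component of the fiber.
So this component contains $U_M(\sigma\omega)$.

The frequencies on two close edges can be exchanged up to sign, either by a swap, or by a slide, a swap and the reverse slide.
These transpositions generate the symmetric group.
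\end{proof}

If $d\geq2$, we can choose $M$ to contain a swap configuration in which $q_1$ or $q_2$ is any prescribed vertex.
Indeed, at most one slide makes that vertex covered.
Its edge is close to a second edge, and at most one slide of the second edge makes them joined by an edge.
Reversing the path $q_1p_1q_2p_2$, if necessary, puts the vertex among the $q$'s.

\subsection{Two limiting models}
\label{app:models}

The vanishing of an amplitude or a twist is unaffected by complex orthogonal changes of coordinates, including changes of frame.
It is also unaffected by the rescaling $H(y)\mapsto\sigma^{-2}H(\sigma y)$ with $\sigma\ne0$.
For fixed $U$, amplitudes and twists are polynomials in the Taylor coefficients of $H$.

\begin{lem}\label{lem:models}
Suppose that $d\geq2$ and some regularizer is not quadratic.
For almost every $x^*$, the following hold.
\begin{enumerate}
\item[\textup{(i)}] Let $\mathcal F$ be a component of a fiber of \eqref{eq:fibration}, and let $m\geq2$.
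Suppose that $\lambda\neq0$ and $m\lambda$ are eigenvalues on $\mathcal F$, but $a\lambda$ is not for any integer $1<a<m$.
Then $\amp_{m,1}(\lambda,m\lambda)\not\equiv0$ on $\mathcal F$.
\item[\textup{(ii)}] No twist $\tau_j$, $j\geq2$, vanishes identically on a component of $\spec$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Reduction to the models.}
Let $h_i$ be non-quadratic, and choose a swap configuration in which $q_1$ or $q_2$ belongs to agent $i$.
We use the names of the vertices for the corresponding coordinates, and put $u=q_1+\ii q_2$.
The substitution $(q,p)\mapsto(\rot_\vartheta q,\rot_\varphi p)$ turns $U(\vartheta)$ into the fixed matching game and moves the dependence on $\vartheta$ into $H$.
As $t=e^{\ii\vartheta}\to\infty$,
\begin{equation}
 \rot_\vartheta q=\tfrac12tu\,\bar\ell+O(t^{-1}),\qquad \bar\ell=(1,-\ii),
\end{equation}
while $\rot_\varphi$ stays bounded.
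Let $H_3$ be the cubic part of $H$.
Since $h_i^*$ is analytic and not quadratic, its cubic part is nonzero for almost every $x^*$.
There are three cases.

\emph{Case 1: $q_1$ and $q_2$ belong to different agents.}
Then $H_3(\bar\ell)=C_1+\ii C_2$, where $C_k\in\R$ is the coefficient of $q_k^3$.
In a suitable frame for agent $i$, one of the $C_k$ is nonzero.

\emph{Case 2: both belong to $i$, and the graph of $h_i^*$ does not lie in a quadric.}
By (F2) and analyticity, for almost every $x^*$ the cubic part of $h_i^*$ is not divisible by $\inner{y^i}{y^i}$.
This quadratic form is square free, so the cubic part is nonzero at some complex null vector.
Every null vector is a multiple of $v_1-\ii v_2$ with $v_1,v_2$ real and orthonormal.
Taking these as the $q$ axes, we again have $H_3(\bar\ell)\neq0$.

In these two cases we rescale with $\sigma$ proportional to $t^{-3}$.
Terms of degree $k\geq4$ become $O(t^{6-2k})$.
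With a suitable constant of proportionality, $H$ tends coefficientwise to $\frac12\inner yy+\frac13u^3$.

\emph{Case 3: both belong to $i$, and the graph lies in a quadric.}
Let $H_i$ be the summand of $H$ that belongs to agent $i$.
Comparing terms of low order in the equation of the quadric gives
\begin{equation}
 \tfrac12\inner{y^i}{y^i}=H_i\,\bigl(1-\inner{a}{y^i}\bigr)+\kappa H_i^2
\end{equation}
for a real vector $a$ and a constant $\kappa$.
Here $a\neq0$, because the cubic part is nonzero.
We take the $q_1$ axis along $a$ and rescale with $\sigma=2/(|a|t)$.
Then $H_i\to\inner{y^i}{y^i}/(2(1-u))$, and the summands of the other agents become quadratic.

In every case the limit is even in each coordinate other than $q_1,q_2$.
Hence the $(q,p)$ subspace is invariant, amplitudes and twists of its two modes can be computed within it, and the signs in Lemma~\ref{lem:matching} do not matter.
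On this subspace the dynamics is
\begin{equation}
 \ddot q=\Lambda\nabla f(q),\quad \Lambda=\diag(\lambda_1^2,\lambda_2^2),\qquad
 f=\tfrac12\inner qq+\tfrac13u^3\quad\text{or}\quad f=\frac{\inner qq}{2(1-u)} .
 \label{eq:models}
\end{equation}
By Lemma~\ref{lem:matching}, in every component of a fiber we may place any two frequencies on the two edges.
The path $U(\vartheta)$ stays in that component.
Moreover, every component of $\spec$ contains a component of every fiber.
It therefore suffices to show, for both models, that $\amp_{m,1}\neq0$ and that the twist is not identically zero as a function of $(\lambda_1,\lambda_2)$.

\smallskip
\noindent\textbf{The twist.}
Canonical coordinates are $\xi_k=q_k+\ii p_k$ and $\eta_k=(q_k-\ii p_k)/(2\lambda_k)$.
In both models the coefficient of $q_1q_2^2$ is nonzero, and hence so are the coefficients of $\xi_1\eta_2^2$ and $\eta_1\xi_2^2$.
Eliminating these two monomials adds to the quartic normal form a nonzero multiple of
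\begin{equation}
 \frac{\{\xi_1\eta_2^2,\eta_1\xi_2^2\}}{\lambda_1-2\lambda_2}=\frac{I_2^2-4I_1I_2}{\lambda_1-2\lambda_2}.
\end{equation}
All other contributions are regular at $\lambda_1=2\lambda_2\neq0$.
Thus $B_{12}$ has a pole there and $B_{11}$ does not, so the twist is not identically zero.

\smallskip
\noindent\textbf{The amplitude in the first model.}
Rescale time so that $\Lambda=\diag(1,m^2)$.
If $\amp_{m,1}=0$ in either model, the recursion continues to all orders.
We then obtain a formal solution $q=(\alpha,0)+O(\alpha^2)$ of \eqref{eq:models}, with $d/dt=\alpha\partial_\alpha$.
In the first model, $u=\sum u_a\alpha^a$ satisfies $u_1=1$ and
\begin{equation}
 u_a=\Bigl(\frac1{a^2-1}+\frac{m^2}{m^2-a^2}\Bigr)[u^2]_a\qquad(2\leq a<m).
\end{equation}
These coefficients are all positive.
But the equation for $q_2$ at order $m$ requires $[u^2]_m=0$, a contradiction.

\smallskip
\noindent\textbf{The amplitude in the second model.}
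Put $z=\Lambda^{-1}\dot q$, $g=\frac12\inner{z}{\Lambda z}$ and $\ell=(1,\ii)$.
Conservation of energy gives $g=f$ along the formal solution.
Let a prime denote $(1-u)\,d/dt$, and choose a formal coordinate $w=\alpha+O(\alpha^2)$ in which this operator is $w\partial_w$.
Since $\nabla f=(q+f\ell)/(1-u)$, we have $z'=q+g\ell$.
In particular $\inner{\ell}{z'}=u$, and
\begin{equation}
 z''=\bigl(1-\inner{\ell}{z'}\bigr)\Lambda z+\inner{z}{\Lambda z'}\,\ell .
\end{equation}
Write $\epsilon=m^{-2}$ and $z=(w-\chi,\,-\ii\epsilon\psi)$, where $\chi,\psi=O(w^2)$.
With $b=w-\chi+\psi$, the two components of this equation are $\chi''-\chi=\epsilon b\psi'$ and $\psi-\epsilon\psi''=b(w-\chi')$.
In terms of coefficients, $b_1=1$, and for $a\geq2$,
\begin{equation}
 (a^2-1)\chi_a=\epsilon\sum_{j=2}^{a-1}j\psi_jb_{a-j},\qquad
 (1-\epsilon a^2)\psi_a=b_{a-1}-\Sigma_a,\qquad
 \Sigma_a:=\sum_{j=2}^{a-1}j\chi_jb_{a-j}.
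 \label{eq:coeffs}
\end{equation}
We claim that for $2\leq a<m$,
\begin{equation}
 0\leq\chi_a\leq\tfrac23\epsilon\,b_{a-1},\qquad
 \frac1{1-\frac49\epsilon a^2}\leq\frac{b_a}{b_{a-1}}\leq\frac1{1-\epsilon a^2}.
 \label{eq:claim}
\end{equation}

Let $2\leq a\leq m$, and assume \eqref{eq:claim} at all smaller indices.
Then $b_1,\dots,b_{a-1}$ are positive and increasing, and $0<\psi_j=b_j+\chi_j\leq\frac43b_j$ for $2\le j<a$.
The ratios $r_l=b_l/b_{l-1}$ satisfy $r_l\leq r_{l'}$ whenever $\frac32l\leq l'<a$.
For $2\leq l\leq j\leq a-j$ we have $a-j+l-1\geq2l-1\geq\frac32l$, and so
\begin{equation}
 b_j=\prod_{l=2}^jr_l\leq\prod_{l=2}^jr_{a-j+l-1}=\frac{b_{a-1}}{b_{a-j}} .
\end{equation}
Thus $b_jb_{a-j}\leq b_{a-1}$ for all $1\leq j<a$.
Using $\sum_{j=2}^{a-1}j\leq\frac12a^2-1$ in \eqref{eq:coeffs}, we obtain
\begin{equation}
 0\leq\chi_a\leq\tfrac23\epsilon\,b_{a-1},\qquad
 0\leq\Sigma_a\leq\Sigma_a+\chi_a\leq\tfrac13\epsilon a^2\,b_{a-1}.
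\end{equation}
If $a<m$, then $(1-\epsilon a^2)b_a=b_{a-1}-\Sigma_a-(1-\epsilon a^2)\chi_a$ lies between $(1-\frac13\epsilon a^2)b_{a-1}$ and $b_{a-1}$.
Since $(1-\frac13s)(1-\frac49s)\geq1-s$ for $s\geq0$, this proves \eqref{eq:claim} at $a$.
If $a=m$, then \eqref{eq:coeffs} gives $0=b_{m-1}-\Sigma_m\geq\frac23b_{m-1}>0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}
\label{app:amp}

The set $\{Q\neq0,\ m\omega_1=n\omega_2\}$ is connected.
By local triviality, each component of $\spec_{m,n}$ therefore contains a component $\mathcal F$ of the fiber over any given point of this set.

\smallskip
\noindent\textbf{Case (a).}
By admissibility, we can choose that point as in Lemma~\ref{lem:factor}.
Since $m,n\geq2$ are coprime, Lemma~\ref{lem:models}(i) applies to both amplitudes on the right of \eqref{eq:factor}.
Neither vanishes identically on the connected complex manifold $\mathcal F$, so their product is nonzero at some point of $\mathcal F$.
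By Lemma~\ref{lem:factor}, $\amp_{m,n}$ has a pole there, and hence does not vanish identically.

\smallskip
\noindent\textbf{Case (b).}
Here $d=2$.
Fix $\omega$ with $Q(\omega)\ne0$ and $m\omega_1=n\omega_2$.
By Lemma~\ref{lem:matching}, $\mathcal F$ contains the curve $U(\vartheta)$ through one of the four games $U_M(\pm\omega_1,\pm\omega_2)$.
It suffices to show that $\partial_\vartheta\amp_{m,n}|_{\vartheta=0}\neq0$ for almost every $x^*$, for each choice of signs.

In linear coordinates $s_1,\dots,s_{N_i}$ that measure payoffs relative to the last action,
\begin{equation}
 H_i=\theta_i\Bigl[\log\Bigl(1+\sum_{a\leq N_i}x_a^{i*}(e^{s_a}-1)\Bigr)-\sum_{a\leq N_i}x_a^{i*}s_a\Bigr].
\end{equation}
We use the frame obtained from these coordinates by the Gram--Schmidt process.
The derivative in question is then analytic in $x^*\in\mathcal X^\circ$, so we need only show that it is not identically zero.

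Put $x_a^{i*}=\sigma^2/(\theta_i\kappa_a^2)$ and $s_a=\kappa_aY_a$, with one constant $\kappa_a>0$ for each vertex of $\widehat{\mathcal G}$.
As $\sigma\to0$,
\begin{equation}
 \sigma^{-2}H\to\sum_a\kappa_a^{-2}\bigl(e^{\kappa_aY_a}-1-\kappa_aY_a\bigr),
\end{equation}
and the rescaled frame coordinates tend to $Y$.
Now take $\kappa_a=1$ at $q_1,q_2$, and let all other $\kappa_a\to0$.
The limiting dynamics is
\begin{equation}
 \ddot q=\rot_\vartheta\diag(\omega_1^2,\omega_2^2)\rot_\vartheta^\top\,(e^{q_1}-1,\ e^{q_2}-1)^\top .
\end{equation}
We normalize $e_{\omega_1}$ and $e_{-\omega_2}$ so that their $q$ parts are the columns of $\rot_\vartheta$.
At $\vartheta=0$ the recursion gives $q=(u(\alpha),u(\beta))$, where $u_1=1$ and $(a^2-1)u_a=[e^u-1-u]_a$.
All $u_a$ are positive, and $[W]_{m,n-1}=0$.

Let $v=\sum v_b\beta^b$ be the coefficient of $\alpha^m$ in $\partial_\vartheta q_2|_{\vartheta=0}$.
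For $0\leq b\leq n-2$,
\begin{equation}
 \bigl((n-b)^2-1\bigr)v_b=[(e^{u(\beta)}-1)v]_b+C\,\delta_{b0},\qquad
 C=\frac{\omega_1^2-\omega_2^2}{\omega_2^2}\,m^2u_m\neq0 .
\end{equation}
Thus all $v_b/C$ are positive, and $\partial_\vartheta\amp_{m,n}|_{\vartheta=0}=[(e^{u(\beta)}-1)v]_{n-1}\neq0$ in the limit.
There are countably many pairs $(m,n)$, so the proposition follows.
\qed

\subsection{Proof of Proposition~\ref{prop:broken}}
\label{app:broken}

Fix $x^*$ for which Proposition~\ref{prop:amp} and Lemma~\ref{lem:models} hold.
It suffices to treat the real matrices in a neighborhood of a given regular real matrix $U_0$.
We let $U$ range over a small complex neighborhood of $U_0$, and work in the leaf $\ran U$.

\smallskip
\noindent\textbf{The return map.}
Since $\omega_1$ is the frequency of largest modulus, the operators $\prp(a\omega_1)$ are uniformly bounded for $a\geq2$.
By the method of majorants, the series $y(\alpha)=\alpha e_{\omega_1}+\cdots$ given by \eqref{eq:recursion} with $b=0$ converges for $|\alpha|<2\delta$, uniformly in $U$.
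For small $\delta>0$, the curve $y(\delta e^{\omega_1t})$ is a nonconstant periodic orbit with energy $0$ and period $T=2\pi\ii/\omega_1$.

Take a transversal section $\Sigma$ at $y(\delta)$, with coordinates $(E,\zeta)$ where $E=H$.
The return map has the form $(E,\zeta)\mapsto(E,P_E(\zeta))$ and is holomorphic in $U$.
Different values of $\delta$ give germs that are conjugate by the flow.
By (F3), the eigenvalues of $DP_0$ at the fixed point are $e^{\pm2\pi\ii\omega_j/\omega_1}$, $j\geq2$.
By regularity they are distinct and different from $1$.
Hence the fixed point persists, and we can move it to $\zeta=0$ and diagonalize the derivative, holomorphically in $(U,E)$.
The multipliers come in reciprocal pairs because $P_E$ is symplectic.
This defines $\rho_j(U,E)$.

For real $U$, the fixed points are the Lyapunov orbits of (F4), so $\partial_E\rho_j(U,0)=\tau_j/\omega_1^3$.
This is nonzero for almost every real $U$ by Lemma~\ref{lem:models}(ii).
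Because \eqref{eq:fibration} is a submersion, the frequencies are rationally independent for almost every real $U$.
For the same reason, $(\rho_2,\dots,\rho_d,E)$ are part of a coordinate system on a polydisc $\mathcal D$ around $(U_0,0)$.

\smallskip
\noindent\textbf{A test for $c\neq0$.}
Let $\rho_j=m/n$, write $\mu=\mu_j$, and suppose that \eqref{eq:nf} holds.
Let $\gamma(\beta)$ be a curve through $0$ with $\gamma'(0)=\partial_{\eta_j}$, such that
\begin{equation}
 P_E(\gamma(\beta))=\gamma(\mu^{-1}\beta)+\kappa\,\beta^{n-1}\partial_{\xi_j}+O(\beta^n).
 \label{eq:test}
\end{equation}
We claim that $\kappa=\mu c$.
Every monomial of weight $\bm e_j$ is divisible by $\xi_j$.
Hence $g=\xi_j\circ\gamma$ satisfies
\begin{equation}
 \bigl(\mu+O(\beta)\bigr)g(\beta)-g(\mu^{-1}\beta)=(\kappa-\mu c)\beta^{n-1}+O(\beta^n).
\end{equation}
Since $\mu\neq\mu^{-k}$ for $1\leq k\leq n-2$, we have $g=O(\beta^{n-1})$.
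The coefficient of $\beta^{n-1}$ on the left is then zero, which proves the claim.
The $\eta_j$ axis of any normal form is such a curve.
So the condition $c\neq0$ does not depend on the normalization.

\smallskip
\noindent\textbf{The amplitude gives $c$ at $E=0$.}
Suppose that $(U,0)$ is a clean resonance with $m\omega_1=n\omega_j$ and $\amp_{m,n}(\omega_1,\omega_j)\neq0$.
Put $\alpha=\delta e^{\omega_1t}$ and $\beta=\beta_0e^{-\omega_jt}$.
The variational equation along $y(\alpha)$ has a solution $e^{\omega_jt}v(\alpha)$ with $v(0)=e_{\omega_j}$, because $a\omega_1+\omega_j$ is not an eigenvalue for $a\geq1$.
We seek a solution of \eqref{eq:local} modulo $\beta^n$ of the form
\begin{equation}
 Y(\alpha,\beta)+\kappa_0\,t\,\alpha^m\beta^{n-1}v(\alpha),\qquad
 Y=\sum_{a\geq0,\ b<n}y_{ab}\alpha^a\beta^b,\qquad
 \kappa_0=\frac{\omega_j\,\amp_{m,n}(\omega_1,\omega_j)}{\inner{e_{-\omega_j}}{e_{\omega_j}}} ,
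\end{equation}
with the initial coefficients of Sec.~\ref{sec:amplitudes}.
At the index $(m,n-1)$, the equation is $(\omega_j-U)y_{m,n-1}=U[W]_{m,n-1}-\kappa_0e_{\omega_j}$.
It is solvable in $\ran U$ by the choice of $\kappa_0$.
At all remaining indices the operator to be inverted is nonsingular, by cleanness.
By (F3) and induction on $b$, the series $v$ and $\sum_ay_{ab}\alpha^a$ converge for $|\alpha|<2\delta$.

The time-$T$ map therefore sends $Y(\delta,\beta)$ to
\begin{equation}
 Y(\delta,\mu^{-1}\beta)+\kappa_0T\delta^m\mu\,\beta^{n-1}v(\delta)+O(\beta^n).
\end{equation}
The vectors $v(\delta)$ and $\partial_\beta Y(\delta,0)$ are nonzero eigenvectors of the monodromy, with eigenvalues $\mu$ and $\mu^{-1}$.
In particular $dH(v(\delta))=0$.
Conservation of energy now gives $H(Y(\delta,\beta))=H(Y(\delta,\mu^{-1}\beta))+O(\beta^n)$, and so $H(Y(\delta,\beta))=O(\beta^n)$.
Project $Y(\delta,\beta)$ to $\Sigma$ along the flow, and rescale $\beta$.
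We obtain a curve that satisfies \eqref{eq:test} with $E=0$ and $\kappa\neq0$.
Hence $c\neq0$.

\smallskip
\noindent\textbf{Continuation in the energy.}
Fix $j$ and an admissible $(m,n)$, and let $Z=\{\rho_j=m/n\}\subset\mathcal D$.
If $Z$ is nonempty, it is a polydisc that meets $E=0$.
Its points that are not clean lie in countably many hypersurfaces of $Z$.
The normal form \eqref{eq:nf} needs only the absence of additional resonances with $|k|_1\leq n$.
It therefore exists, locally holomorphically in $(U,E)$, on a set $Z'\subset Z$ obtained by removing finitely many of these hypersurfaces.
The set $Z'$ is connected, and $\{c=0\}$ is an analytic subset of it.

After exchanging the labels $2$ and $j$, the slice $Z\cap\{E=0\}$ is an open subset of $\spec_{m,n}$.
By Proposition~\ref{prop:amp} it contains a clean point with nonzero amplitude.
By the previous step, $\{c=0\}$ is therefore a proper analytic subset of $Z'$.

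Taking the union over $j$, $m$ and $n$, we find that the admissible resonances that are not broken lie in countably many analytic sets of codimension at least two in $\mathcal D$.
By (F5), their projection to $\games_\CC$ meets $\games$ in a null set.
\qed

\subsection{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}

Subtract $F(E,0,0)$, and suppose that the result is nonzero.
Let $\Phi$ be its nonzero homogeneous part of lowest degree $s\geq1$ in $(\zeta,\pi)$.
The coefficients of $\Phi$ are holomorphic in $E$.
Give $\pi_{\xi_j}$ the weight $-\bm e_j$ and $\pi_{\eta_j}$ the weight $\bm e_j$.
The polynomial $\Phi$ is invariant under the linear part of $\widehat P_E$, and $\mu(0)^k\neq1$ for $k\neq0$.
Hence $\Phi$ has weight zero.

Fix $j$, write $(\xi,\eta)=(\xi_j,\eta_j)$, and consider a broken resonance $E_*$ in the domain of $F$.
We pass to the coordinates \eqref{eq:nf} near $E_*$, which leaves $\Phi$ unchanged.
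The cotangent lift of the vector field $\eta^{n-1}\partial_\xi$ is
\begin{equation}
 \mathcal L=\eta^{n-1}\partial_\xi-(n-1)\eta^{n-2}\pi_\xi\,\partial_{\pi_\eta}.
\end{equation}
It raises degrees by $n-2$ and shifts weights by $-n\bm e_j$.
The lift of $\xi^{n-1}\partial_\eta$ shifts weights by $+n\bm e_j$.
Let $F_-$ be the part of $F$ of weight $-n\bm e_j$.
Since $n\geq3$, the part of $F=F\circ\widehat P_E$ with this weight reads
\begin{equation}
 F_--F_-\circ\widehat P^0_E=c(E)\,\mathcal L\Phi+(\text{terms of degree}\geq s+n-1).
\end{equation}
If $F_-$ has lowest part $\Psi\neq0$, then the lowest part of the left side is $(1-\mu_j(E)^{-n})\Psi$.
This is not identically zero, because $\rho_j$ is not constant.
So $F_-$ has no terms of degree less than $s+n-2$.
In degree $s+n-2$ the left side has the factor $1-\mu_j(E)^{-n}$, which vanishes at $E_*$.
As $c(E_*)\neq0$, we conclude that
\begin{equation}
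 \eta\,\partial_\xi\Phi=(n-1)\,\pi_\xi\,\partial_{\pi_\eta}\Phi\qquad\text{at }E=E_* .
 \label{eq:constraint}
\end{equation}

Since $\rho_j'(0)\neq0$, the set on which $\rho_j$ is real contains an arc through $E=0$.
Each point of a short such arc is a limit of broken resonances with $n\to\infty$.
Dividing \eqref{eq:constraint} by $n-1$, we get $\partial_{\pi_\eta}\Phi=0$ on the arc, and hence for all $E$.
Then \eqref{eq:constraint} gives $\partial_\xi\Phi=0$ at the resonances, and hence for all $E$.
The remaining variables $\eta$ and $\pi_\xi$ both have weight $-\bm e_j$, so they cannot occur in $\Phi$ either.
This holds for every $j$, which contradicts $s\geq1$.
\qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sym}}
\label{app:theorems}

\noindent\textbf{A single leaf.}
Let $(x^*,U)$ be as in Proposition~\ref{prop:broken}.
On the cotangent bundle of the leaf $\ran U$, put $J=\inner{\pi}{X(y)}$.
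We prove the following statement.
\begin{quote}
$(*)$ Every holomorphic germ $F(y,\pi)$ at the origin that is invariant under the cotangent lift of the flow is a holomorphic function of $H$ and $J$.
\end{quote}
Write $F=\sum_kF_k$, with $F_k$ homogeneous of degree $k$ in $\pi$.
Each $F_k$ is invariant, and all have holomorphic coefficients on a common ball in which $X$ vanishes only at $0$.
We take $\delta$ so small that the periodic orbit of Appendix~\ref{app:broken} lies in this ball.
We show by induction that an invariant of degree $k$ has the form $\phi_k(H)J^k$.

For $k=0$, Lemma~\ref{lem:rigid} shows that $F_0|_\Sigma$ depends only on $E$.
So $dF_0\wedge dH=0$ on an open set, and hence on the ball.
In Morse coordinates with $H=\inner ww$, this says that $F_0$ is rotation invariant.
Thus $F_0=\phi_0(H)$.

Let $k\geq1$.
Along $\Sigma$, the covectors with $J=0$ are identified with $T^*\Sigma$, and we write them as $\varepsilon\,dE+\pi\cdot d\zeta$.
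The lifted return map acts by $\widehat P_E$ on $(\zeta,\pi)$, and shifts $\varepsilon$ by a function linear in $\pi$.
Suppose that the restriction $\sum_lf_l(E,\zeta,\pi)\varepsilon^l$ of $F_k$ is nonzero.
Its leading coefficient in $\varepsilon$ is invariant under $\widehat P_E$, so it depends only on $E$ by Lemma~\ref{lem:rigid}.
By homogeneity, this coefficient is $f_k(E)$.
Comparing coefficients of $\varepsilon^{k-1}$ shows that $kf_k(E)\varepsilon+f_{k-1}$ is invariant.
This function is linear in the covector, so it is a vector field on $\Sigma$ that commutes with the return map.
Its $E$ component is $kf_k(E)$.
Near a value of $E$ with $f_k(E)\neq0$, its flow conjugates $P_E$ to $P_{E'}$ for all nearby $E'$.
The fixed point is locally unique, so the multipliers are then constant.
This contradicts $\rho_j'(0)\neq0$.

Hence $F_k$ vanishes on an open subset of the connected manifold $\{J=0,\ y\neq0\}$, and so on all of it.
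The quotient $F_k/J$ is an invariant of degree $k-1$, whose coefficients extend to $y=0$ by Hartogs' theorem.
This completes the induction.

By invariance, the identities $F_k=\phi_k(H)J^k$ propagate from the origin along the curve $y(\alpha)$ to a neighborhood of $y(\delta)$.
Choose holomorphic curves $y_E$ and $\pi_E$, with $y_0=y(\delta)$, $H(y_E)=E$ and $\inner{\pi_E}{X(y_E)}=1$.
Then $F(y_E,J\pi_E)=\sum_k\phi_k(E)J^k$ is holomorphic near $E=J=0$.
This proves $(*)$.

\smallskip
\noindent\textbf{Almost every game.}
We return to the original coordinates on $V$.
Let $\mathcal E$ be the set of pairs $(x^*,U)$ of rank $2d$ for which $(*)$ fails.
It is the projection of a Borel set of triples $(x^*,U,F)$, where $F$ is represented by its Taylor coefficients.
So $\mathcal E$ is Lebesgue measurable.
By Proposition~\ref{prop:broken} and Fubini's theorem, it is null.

If $N=2d$, the leaf is all of $V$, the lifted flow is \eqref{eq:lift}, and $J=-\hftrl$.
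Thus $(*)$ is the first assertion of Theorem~\ref{thm:sym}.
The second follows by applying it to $\inner{\pi}{Y(y)}$, where $Y$ commutes with $X$.

For Theorem~\ref{thm:main}, we apply Fubini's theorem again, along the cosets of $\ker U$.
For almost every game, almost every equilibrium $p\in(x^*+\ker U)\cap\mathcal X^\circ$ satisfies $(p,U)\notin\mathcal E$.
Take such a game, and let $F$ be analytic and conserved in a ball around any of its equilibrium points $y^*$.
The Hessian of $h$ is positive definite on $\ker U=(\ran U)^\perp$.
So $p\mapsto\nabla h(p)+\ran U$ is a local diffeomorphism from equilibria to leaves.
On each leaf, the Fenchel couplings to different equilibria differ by constants.
By $(*)$ and analyticity, the restriction of $dF\wedge dG_F$ vanishes on almost every leaf near $y^*$, and by continuity on all of them.

Finally, the analytic Morse lemma with parameters gives coordinates $(w,G_C)$ near $y^*$, with $w\in\R^{2d}$, in which $G_F=\inner ww+E_0(G_C)$.
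The vanishing of $dF\wedge dG_F$ on the leaves means that $F$ is rotation invariant in $w$.
Hence $F$ is an analytic function of $\inner ww$ and $G_C$, that is, of $G_F$ and $G_C$.
\qed

\end{document}
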